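# Global Optimality Conditions at Extreme Points without Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strekalovsky showed that a global maximum of a convex function over an arbitrary set can be recognized from the subgradients at the extreme points of one level set. He assumed a Slater condition and a weakly compact level set lying in the interior of the domain. We keep the Slater condition and consider lower semicontinuous functions that are finite on the feasible set. For them the interior assumption can be dropped. In a Banach space with the Krein–Milman property, compactness can be replaced by the existence of one bounded slice. Under the Radon–Nikodým property, strongly exposed points suffice. Each property of the space is also necessary, if the corresponding condition is to work for all such functions with bounded level sets. In Banach lattices the extreme-point condition works for all equivalent norms exactly when the Radon–Nikodým property holds. This follows from a renorming theorem: every Banach space containing a Banach lattice without that property has an equivalent norm whose unit ball has no extreme points.

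**Key words:** Convex maximization, Level set, Extreme points, Subdifferential, Krein–Milman property, Radon–Nikodým property.

## 1. Introduction

A stationary point of a nonconvex problem need not be a solution, so a global optimality condition has to use information from beyond a neighbourhood of the point. It is natural to ask how little of this information is enough. We study the question for the problem

$$f(x)\to\max,\quad x\in D, \tag{P}$$

where $X$ is a real Hausdorff locally convex space, $f:X\to R\cup\{+\infty\}$ is proper, convex and lower semicontinuous (l.s.c.), and $D\subset X$ is arbitrary. Given $z\in D$ with $f(z)<+\infty$, put

$$S=\{x\in X\mid f(x)\le f(z)\}.$$

We shall use the Slater condition

$$\exists v\in X:\quad f(v)<f(z). \tag{1}$$

Hiriart-Urruty [3] characterized the global solutions of (P) by means of all the $\varepsilon$-subdifferentials at $z$. Strekalovsky [2] used ordinary subgradients at all the points of the surface $f(y)=f(z)$. In [1, Theorem 1] he reduced this surface to its extreme points. He proved that, under (1), $z$ is a global solution if and only if

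$$\left.\begin{array}{l}\forall y\in\operatorname{Ext}S:\ f(y)=f(z),\quad\forall y^*\in\partial f(y),\\ \langle y^*,x-y\rangle\le0\quad\forall x\in D,\end{array}\right\} \tag{2}$$

provided that

$$S\subset\operatorname{int}\operatorname{dom}f,\qquad S\text{ is weakly compact}. \tag{3}$$

Assumption (3) is restrictive. It excludes unbounded level sets even in the plane, as well as functionals such as the entropy, whose domain has no interior. In a Banach space paired with its dual, (1) and (3) make $S$ a weakly compact set with interior points, so the space must be reflexive.

The theory has since been developed in other directions. For convex $D$, Hiriart-Urruty and Ledyaev [4] kept only the points of the level surface that lie in $D$. Dür, Horst and Locatelli [5] related the level-surface and $\varepsilon$-subdifferential conditions to each other. Nonconvex objectives were treated in [6, 7], and recent conditions for d.c. problems are given in [8, 9]. To our knowledge, the reduction to extreme points has not been obtained without (3), and its limits have not been determined.

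This paper has three aims.

The first is to weaken (3). For $D\subset\operatorname{dom}f$, Theorem 1 drops the interior assumption. It also replaces compactness by the Krein–Milman property (KMP) together with one bounded slice. Under the Radon–Nikodým property (RNP) it uses only strongly exposed points. The theorem contains [1, Theorem 1], and it yields an extreme-point form of the condition of [4] (Theorem 2).

The second is to show that these hypotheses on a Banach space cannot be weakened within the class of l.s.c. functions (Theorem 3).

The third is to decide whether continuity of $f$ would allow a larger class of spaces. For Banach lattices and Lipschitz-free spaces it does not (Theorem 4 and Corollary 2). For general Banach spaces we leave this question open.

The proof of Theorem 1 combines classical tools. In particular, applying the Bishop–Phelps theorem and then taking an extreme point of a face is an argument of Lindenstrauss [14]. The closest predecessor of Theorem 4 is due to Bourgain and Talagrand [15], who found a closed bounded convex set without extreme points in every Banach lattice without RNP. A continuous objective needs such a set *with interior points*. We obtain one, in every Banach space that contains the lattice.

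## 2. Support points and set inclusions

Let $C\subset X$ be nonempty, closed and convex. Write

$$\sigma(x^*|C)=\sup_{w\in C}\langle x^*,w\rangle,\qquad N(y|A)=\{x^*\in X^*\mid\langle x^*,x-y\rangle\le0\ \ \forall x\in A\}.$$

A *slice* of $C$ is a set $\{w\in C\mid\langle x^*,w\rangle\ge\sigma(x^*|C)-\delta\}$ with $\sigma(x^*|C)<+\infty$ and $\delta>0$.

Now let $X$ be a Banach space. A functional $x^*$ *strongly exposes* $C$ at $y\in C$ if every sequence maximizing $x^*$ over $C$ converges in norm to $y$. Such a point is extreme, and $C$ then has a bounded slice.

The set $C$, which may be $X$ itself, has *KMP* if each of its nonempty closed bounded convex subsets has an extreme point. It has *RNP* if each such subset has slices of arbitrarily small diameter. RNP implies KMP, and reflexive spaces and separable dual spaces have RNP [11, 12]. Whether KMP implies RNP for spaces is a long-standing problem (see [20]).

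We use two known facts about a nonempty closed bounded convex subset $C_0$ of a Banach space.

- (Bishop–Phelps [10].) The functionals that attain their maximum on $C_0$ are norm dense in $X^*$.
- (Phelps, Bourgain; see [11, Section 3.5].) If $C_0$ has RNP, the functionals that strongly expose $C_0$ are norm dense in $X^*$.

Consider three assumptions on $C$:

(a) $C$ is weakly compact;

(b) $X$ is a Banach space, and $C$ has KMP and a bounded slice;

(c) $X$ is a Banach space, and $C$ has RNP and a bounded slice.

LEMMA 1. *Let $x\notin C$. Under (a) or (b) there are $x^*\in X^*$ and $y\in\operatorname{Ext}C$ such that*

$$\langle x^*,y\rangle=\sigma(x^*|C)<\langle x^*,x\rangle. \tag{4}$$

*Under (c) they can be chosen so that $x^*$ strongly exposes $C$ at $y$.*

*Proof.* 1) Choose $b^*$ with $\sigma(b^*|C)<\langle b^*,x\rangle$. Under (a), the maximizers of $b^*$ form a nonempty weakly compact face of $C$. By the Krein–Milman theorem this face has an extreme point, and that point is extreme in $C$.

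2) Suppose now that the slice $T=\{w\in C\mid\langle a^*,w\rangle\ge\sigma(a^*|C)-2\delta\}$ is bounded. Fix $w_0\in C$ with $\langle a^*,w_0\rangle\ge\sigma(a^*|C)-\delta$, and $r>0$ such that $\|w-w_0\|<r$ on $T$. Then

$$\langle a^*,w-w_0\rangle\le2\delta-\frac{\delta}{r}\|w-w_0\|\quad\forall w\in C. \tag{5}$$

Indeed, for $\|w-w_0\|<r$ the left side is at most $\delta$. Otherwise, let $w'$ be the point of $[w_0,w]$ at distance $r$ from $w_0$. Since $w'\in C\setminus T$, we have $\langle a^*,w'-w_0\rangle<-\delta$, and (5) follows by scaling.

3) For small $t>0$ the functional $c^*=b^*+ta^*$ satisfies

$$\sigma(c^*|C)\le\sigma(b^*|C)+t\sigma(a^*|C)<\langle c^*,x\rangle .$$

Put $\kappa=t\delta/(2r)$ and $\beta=\sigma(b^*|C)-\langle b^*,w_0\rangle+2t\delta$. If $\|x^*-c^*\|<\kappa$, then (5) gives

$$\langle x^*,w-w_0\rangle\le\beta-\kappa\|w-w_0\|\quad\forall w\in C.$$

Hence $\langle x^*,w\rangle<\langle x^*,w_0\rangle-1$ at every point of $C$ outside the bounded set

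$$C_0=\{w\in C\mid\|w-w_0\|\le(\beta+1)/\kappa\}.$$

So every sequence maximizing such an $x^*$ over $C$ eventually lies in $C_0$, and $\sigma(x^*|C)=\sigma(x^*|C_0)$. Since $\sigma(\cdot|C_0)$ is continuous, the inequality $\sigma(x^*|C)<\langle x^*,x\rangle$ holds in some ball $U$ around $c^*$ of radius less than $\kappa$.

4) Under (b), choose $x^*\in U$ attaining its maximum on $C_0$. Its maximizers form a nonempty closed bounded face of $C$, which has an extreme point by KMP. Under (c), choose $x^*\in U$ strongly exposing $C_0$. By step 3) it strongly exposes $C$. □

The next lemma is a standard multiplier rule. The separation takes place in $R^2$, so no interior points in $X$ are needed.

LEMMA 2. *Let (1) hold, and let $x\in\operatorname{dom}f$, $y\in S$ and $x^*\in X^*$ satisfy (4) with $C=S$. Then $f(y)=f(z)$, and $\lambda x^*\in\partial f(y)$ for some $\lambda>0$.*

*Proof.* The set

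$$\{(r,s)\in R^2\mid\exists w\in\operatorname{dom}f:\ r>f(w)-f(z),\ s>\langle x^*,y-w\rangle\}$$

is open and convex. It does not contain the origin, because $y$ maximizes $x^*$ over $S$. Thus there are $a,b\ge0$, not both zero, such that

$$a\,(f(w)-f(z))\ge b\,\langle x^*,w-y\rangle\quad\forall w\in\operatorname{dom}f. \tag{6}$$

The choice $w=v$ excludes $b=0$, and the choice $w=x$ excludes $a=0$. With $w=y$ we get $f(y)\ge f(z)$, hence $f(y)=f(z)$. Now (6) says that $(b/a)x^*\in\partial f(y)$. □

PROPOSITION 1. *Let (1) hold, and let $S$ satisfy (a) or (b). Let $A\subset X$, and suppose that $A\subset\operatorname{dom}f$ or that $S\subset\operatorname{int}\operatorname{dom}f$. Then $A\subset S$ if and only if*

$$\partial f(y)\subset N(y|A)\quad\forall y\in\operatorname{Ext}S:\ f(y)=f(z). \tag{7}$$

*Under (c), it suffices to use in (7) the subgradients that strongly expose $S$ at $y$.*

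*Proof.* 1) If $x\in S$, $f(y)=f(z)$ and $y^*\in\partial f(y)$, then

$$\langle y^*,x-y\rangle\le f(x)-f(z)\le0. \tag{8}$$

So $A\subset S$ implies (7).

2) Let $x\in\operatorname{dom}f\setminus S$. Lemmas 1 and 2 give $y\in\operatorname{Ext}S$ with $f(y)=f(z)$, and $y^*=\lambda x^*\in\partial f(y)$ with $\langle y^*,x-y\rangle>0$. Under (c), $y^*$ can be taken to strongly expose $S$ at $y$.

3) Let $x\notin\operatorname{dom}f$ and $S\subset\operatorname{int}\operatorname{dom}f$. The last point of the segment $[z,x]$ in $S$ is interior to $\operatorname{dom}f$. The segment therefore contains a point $x'\in\operatorname{dom}f\setminus S$. Step 2) gives a pair with $\langle y^*,x'-y\rangle>0$, while $\langle y^*,z-y\rangle\le0$ by (8). Consequently $\langle y^*,x-y\rangle>0$.

Thus every point of $A\setminus S$ contradicts (7). □

## 3. Convex maximization over a feasible set

Denote by $(2_s)$ Condition (2) restricted to the pairs $(y,y^*)$ in which $y^*$ strongly exposes $S$ at $y$.

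THEOREM 1. *Let $z\in D$ satisfy $f(z)<+\infty$ and (1). Suppose that $D\subset\operatorname{dom}f$ or that $S\subset\operatorname{int}\operatorname{dom}f$.*

i) *If $S$ satisfies (a) or (b), then $z$ is a global solution of (P) if and only if (2) holds.*

ii) *If $S$ satisfies (c), then $z$ is a global solution of (P) if and only if $(2_s)$ holds.*

iii) *If $X$ is a separable Banach space, then in i) and ii) a countable family of pairs, depending only on $f$ and $z$, is enough.*

*Proof.* Global optimality of $z$ means $D\subset S$, so i) and ii) follow from Proposition 1.

By step 2) of its proof, the open sets $\{x\mid\langle y^*,x-y\rangle>0\}$ of the pairs in question cover $\operatorname{dom}f\setminus S$. In a separable Banach space countably many of them already do so. Step 3) applies to this subfamily without change, which gives iii). □

*Remarks.* 1) Theorem 1 of [1] is case (a) with $S\subset\operatorname{int}\operatorname{dom}f$. Case (c) covers, for instance, every bounded level set in $\ell_1$ or in any other separable dual space. No weak\* lower semicontinuity is required.

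2) The algorithmic property stressed in [1] is retained. If $\langle y^*,x-y\rangle>0$ for some $x\in D$, then the first inequality in (8) gives $f(x)>f(z)$.

3) Some hypothesis on the domain is unavoidable. Let $f(x)=x$ for $x\ge0$ and $f(x)=+\infty$ for $x<0$. With $D=\{-1,1\}$, the point $z=1$ satisfies (1) and (2) but is not a maximizer.

In two cases Theorem 1 settles the question for each individual function.

COROLLARY 1. *Let (1) hold and let $\operatorname{dom}f\ne S$. Call a condition* valid *if it characterizes the global optimality of $z$ for every $D$ with $z\in D\subset\operatorname{dom}f$.*

i) *In $R^n$, Condition (2) is valid if and only if $S$ has an extreme point.*

ii) *In a Banach space with RNP, Condition $(2_s)$ is valid if and only if $S$ has a strongly exposed point.*

*Proof.* If there is no point of the stated kind, the condition is void. It then accepts $z$ for $D=\{z,x\}$ with $x\in\operatorname{dom}f\setminus S$.

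Conversely, by Theorem 1 it suffices to find a bounded slice. A strongly exposed point provides one. In $R^n$, a closed convex set with an extreme point contains no line. Hence some $a^*$ is negative on all nonzero recession directions of $S$. The set $\{w\in S\mid\langle a^*,w-z\rangle\ge-1\}$ has no nonzero recession direction, so it is a bounded slice. □

Since the domain may now have empty interior, a convex constraint can be absorbed into the objective. This sharpens the condition of [4], which uses every $y\in D$ with $f(y)=f(z)$.

THEOREM 2. *Let $D\subset\operatorname{dom}f$ be closed and convex, let $f$ be continuous at some point of $D$, and let $z\in D$ satisfy $\inf_Df<f(z)$. Suppose that $S\cap D$ satisfies (a) or (b). Then $z$ is a global solution of (P) if and only if*

$$\partial f(y)\subset N(y|D)\quad\forall y\in\operatorname{Ext}(S\cap D):\ f(y)=f(z). \tag{9}$$

*Proof.* Necessity follows from (8). Suppose that $z$ is not a global solution. Let $g$ equal $f$ on $D$ and $+\infty$ elsewhere. The level set of $g$ at $z$ is $S\cap D$. By Theorem 1 there are $y\in\operatorname{Ext}(S\cap D)$, $u^*\in\partial g(y)$ and $x\in D$ with $f(y)=f(z)$ and $\langle u^*,x-y\rangle>0$.

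The Moreau–Rockafellar formula gives $u^*=y^*+n^*$ with $y^*\in\partial f(y)$ and $n^*\in N(y|D)$. Then $\langle y^*,x-y\rangle>0$, so (9) fails. □

In particular, if $D$ is weakly compact, Theorem 2 needs no geometric assumption on $S$.

EXAMPLE 1. Let $f(x)=|x_1|-x_2$ on $R^2$, and let $D$ be the triangle with vertices $(1,1)$, $(-3,1)$, $(0,2)$. Every level set is unbounded. Its only extreme point is $y=(0,-f(z))$, where $\partial f(y)=[-1,1]\times\{-1\}$.

The point $z=(1,1)$ is stationary. However, $y^*=(-1,-1)$ and $x=(-3,1)$ give $\langle y^*,x-y\rangle=2>0$. Now take $z=(-3,1)$, so that $y=(0,-2)$. For $y^*=(1,-1)$ and $y^*=(-1,-1)$ the maxima of $\langle y^*,x-y\rangle$ over $D$ are $-2$ and $0$. Hence this $z$ is a global solution.

EXAMPLE 2. On $L_1[0,1]$ let $f(x)=\int x\ln x$ for probability densities and $f=+\infty$ otherwise. The domain has empty interior. The level sets are uniformly integrable, hence weakly compact. By the Gibbs variational principle, $y^*\in\partial f(y)$ means $y=e^{y^*}/\int e^{y^*}$ with $y^*\in L_\infty$.

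So a nonconstant density $z\in D\subset\operatorname{dom}f$ is a global solution if and only if $\int x\ln y\le f(z)$ for all $x\in D$ and all densities $y$ with $\ln y\in L_\infty$ and $f(y)=f(z)$.

EXAMPLE 3. On $\ell_2$ let $f(x)=\sup_i|x_i|$ and $f(z)=1$. The set $S$ contains no line. It has no extreme point either, because each of its points has a coordinate of modulus less than one. Thus in infinite dimensions the bounded slice cannot be replaced by the absence of lines.

## 4. Spaces in which extreme points do not suffice

In this section $X$ is a Banach space. Call $(f,D,z)$ *admissible* if $f$ is proper, convex and l.s.c., $z\in D\subset\operatorname{dom}f$, Condition (1) holds and $S$ is bounded.

THEOREM 3. i) *Condition (2) implies global optimality for all admissible triples if and only if $X$ has KMP.*

ii) *Condition $(2_s)$ implies global optimality for all admissible triples if and only if $X$ has RNP. The same is true when $f$ is restricted to equivalent norms.*

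*Proof.* The "if" parts follow from Theorem 1.

i) Let $K$ be a nonempty closed bounded convex set without extreme points. Take $v,x\in K$ and $a^*\in X^*$ with $\langle a^*,v\rangle<\langle a^*,x\rangle$. Let $f=a^*$ on $K$ and $f=+\infty$ elsewhere, and put $D=K$, $z=(v+x)/2$. This triple is admissible and $z$ is not optimal. We show that (2) is void.

Suppose that $y\in\operatorname{Ext}S$. The set $V=\{h\mid y\pm th\in K\text{ for some }t>0\}$ is a linear subspace. It is nonzero because $y\notin\operatorname{Ext}K$. It meets $\ker a^*$ only at zero because $y\in\operatorname{Ext}S$. So $V$ is a line, and $K\cap(y+V)$ is a segment $[e,e']$ with $y=\theta e+(1-\theta)e'$, $0<\theta<1$.

If $e\pm h\in K$, then $y\pm\theta h\in K$. Hence $h\in V$, and so $h=0$ because $e$ is an endpoint. Thus $e\in\operatorname{Ext}K$, a contradiction.

ii) By a theorem of Davis and Phelps [13], a space without RNP has an equivalent norm whose unit ball does not have slices of arbitrarily small diameter. This ball has no strongly exposed points. Take this norm as $f$, any $z\ne0$, and $D=\{z,2z\}$. □

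The function used in i) is not continuous. To obtain a continuous one, we would like to add a ball $B$ to the set $K$. The sum $B+K$ has no extreme points, but it need not be closed, and its closure may have some. We overcome this by choosing $B$ to be maximal in a suitable family. Minimal seminorms are a familiar device in the construction of injective envelopes [21].

LEMMA 3. *Let $Y$ be a closed subspace of $X$ with an equivalent norm $\|\cdot\|_Y$. Let $K\subset Y$ be a nonempty bounded set such that for every sequence $\{y_n\}\subset K$ there is $k\in K$ with*

$$\|y-k\|_Y\le\limsup_n\|y-y_n\|_Y\quad\forall y\in Y. \tag{10}$$

*Then $X$ has an equivalent norm whose closed unit ball $B$ makes $B+K$ closed.*

*Proof.* 1) After scaling, $c\|y\|\le\|y\|_Y\le\|y\|$ on $Y$ for some $c>0$. Put $q(x)=\operatorname{dist}(x,Y)$. Let $\mathcal N$ be the family of seminorms $\rho$ on $X$ such that

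$$q\le\rho\le\|\cdot\|\ \text{ on }X,\qquad\rho=\|\cdot\|_Y\ \text{ on }Y.$$

It contains the seminorm $x\mapsto\inf_{y\in Y}(\|y\|_Y+\|x-y\|)$. For $\rho\in\mathcal N$ and $y\in Y$ we have

$$\|x\|\le\|x-y\|+c^{-1}\rho(y)\le(1+c^{-1})\|x-y\|+c^{-1}\rho(x).$$

Taking the infimum over $y$ gives $\|x\|\le(1+2c^{-1})\rho(x)$. So every member of $\mathcal N$ is an equivalent norm.

The pointwise infimum of a chain in $\mathcal N$ belongs to $\mathcal N$. By Zorn's lemma, $\mathcal N$ has a minimal element $\rho$. Let $B$ be its closed unit ball.

2) Let $x\in\operatorname{cl}(B+K)$. There are $y_n\in K$ with $\limsup_n\rho(x-y_n)\le1$. Choose $k$ as in (10), put $u=x-k$, and define the seminorm

$$\rho'(w)=\inf_{t\in R}\{\rho(w-tu)+|t|\}.$$

Clearly $\rho'\le\rho$ and $\rho'(u)\le1$.

3) Let us show that $\rho'\in\mathcal N$. Since $q(u)=q(x-y_n)\le\rho(x-y_n)$, we have $q(u)\le1$. Therefore $q(w)\le\rho(w-tu)+|t|$ for all $t$, that is, $q\le\rho'$.

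Next let $y\in Y$ and $t\ne0$. Apply (10) to the point $y/t+k$ and multiply by $|t|$. In view of the identity

$$y+tk-ty_n=(y-tu)+t(x-y_n),$$

we obtain

$$\|y\|_Y\le\limsup_n\rho(y+tk-ty_n)\le\rho(y-tu)+|t|.$$

For $t=0$ the resulting inequality is trivial. Hence $\rho'=\|\cdot\|_Y$ on $Y$.

4) By minimality, $\rho'=\rho$. So $\rho(u)\le1$, and $x=u+k\in B+K$. □

We now need a set without extreme points that satisfies (10). The idea of using elements of small support to exclude extreme points in a lattice is due to Bourgain and Talagrand [15]. We give a full proof because (10) is needed as well.

LEMMA 4. *Let $E$ be a separable Banach lattice that lacks RNP and contains no isomorphic copy of $c_0$. Then $E$ contains a nonempty bounded symmetric convex set $K$ that has no extreme points and satisfies (10) with $Y=E$.*

*Proof.* 1) By [16, Theorems 1.c.4 and 1.b.14], every norm bounded increasing sequence in $E$ converges. Moreover, $E$ can be regarded as an ideal of $L_1(\Omega,\mu)$ for a probability measure $\mu$, with $\|x\|_1\le\|x\|$, and every functional on $E$ is integration against a measurable function.

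A set is *solid* if it is stable under multiplication by measurable functions of modulus at most one. A closed bounded solid set $Q\subset E$ is also closed under convergence almost everywhere (a.e.). Indeed, if $x_n\in Q$ and $x_n\to x$ a.e., then the functions $\inf_{m\ge n}|x_m|$ belong to $Q$ and increase to $|x|$. They converge in norm, so $|x|\in Q$ and $x\in Q$. Applied to balls, this gives

$$x_n\to x\ \text{ a.e.}\quad\Longrightarrow\quad\|x\|\le\liminf_n\|x_n\|. \tag{11}$$

Komlós' theorem [17] states that a bounded sequence in $L_1$ has a subsequence all of whose further subsequences have arithmetic means converging a.e. to one and the same integrable function. Two consequences follow for closed bounded solid convex sets.

First, each such set satisfies (10): take for $k$ the a.e. limit of the means and use (11).

Second, the convex hull of finitely many such sets $Q_i$ is closed. Indeed, let $\sum_i\theta_{n,i}x_{n,i}\to x$ be convex combinations with $x_{n,i}\in Q_i$. Pass to a subsequence along which $\theta_{n,i}\to\theta_i$ and the means of each sequence $\{x_{n,i}\}_n$ converge a.e. to some $x_i\in Q_i$. Since $\sum_i\theta_ix_{n,i}\to x$ in $L_1$, we get $x=\sum_i\theta_ix_i$.

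2) Let $\Delta=\{0,1\}^{\mathbb N}$ carry the uniform product measure $\lambda$. Below, $I$ and $J$ denote cylinders. Those of level $n$ are obtained by fixing the first $n$ coordinates, and $I_n(t)$ is the one containing $t$.

A *tree* is a bounded family $\{x_I\}\subset E$ in which $x_I$ is the mean of the two elements attached to the halves of $I$. It is *representable* if $\lambda(I)x_I=\int_Ig\,d\lambda$ for all $I$, with some bounded strongly measurable $g:\Delta\to E$.

Since $E$ lacks RNP, some bounded operator $T:L_1(\lambda)\to E$ is not given by integration against such a function $g$ [12, Chapters III and V]. The tree $x_I=T1_I/\lambda(I)$ is then not representable.

For fixed $I$, the means of $|x_J|$ over the cylinders $J\subset I$ of level $n$ increase with $n$. Their limits $p_I$ form a tree with $p_I\ge|x_I|$. One of the nonnegative trees $\{p_I\}$ and $\{p_I-x_I\}$ is not representable. So we may assume that $x_I\ge0$ and $\|x_I\|\le1$.

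3) After discarding a null subset of $\Omega$, the formula $\nu_\omega(I)=\lambda(I)x_I(\omega)$ defines a finite Borel measure $\nu_\omega$ on $\Delta$ for every $\omega$. For product-measurable $G\subset\Delta\times\Omega$ with sections $G_\omega$, put

$$m(G)=\int\nu_\omega(G_\omega)\,d\mu(\omega).$$

This is a finite measure. Further, put

$$h_n(t,\omega)=x_{I_n(t)}(\omega),\qquad H=\{(t,\omega)\mid h_n(t,\omega)\to+\infty\}.$$

By the martingale differentiation theorem [18, Section 4.3], $h_n(\cdot,\omega)$ converges $\lambda$-a.e. to the density of the absolutely continuous part of $\nu_\omega$, and the singular part is concentrated on $H_\omega$.

We claim that $m(H)>0$. Otherwise, for almost every $\omega$ the measure $\nu_\omega$ has the density $g(\cdot,\omega)$, where $g=\liminf_nh_n$. By Fubini's theorem and (11), $g(t,\cdot)$ lies in the unit ball of $E$ for almost every $t$. The map $t\mapsto g(t,\cdot)$ is weakly measurable, by the description of $E^*$. Since $E$ is separable, it is strongly measurable by Pettis' theorem. By Fubini's theorem again it represents the tree, a contradiction.

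4) Choose $n_1<n_2<\dots$ such that $m(H\cap\{h_{n_j}\le j\})<2^{-j-1}m(H)$. Then the set $G=\bigcap_j\{h_{n_j}>j\}$ has $m(G)>0$. Define

$$y_I(\omega)=\nu_\omega(G_\omega\cap I)/\lambda(I).$$

Since $0\le y_I\le x_I$, this is a tree in $E$. Also $y_\Delta\ne0$, because $\int y_\Delta\,d\mu=m(G)$.

Let $I$ have level $n_j$, and put $A_I=\{\omega\mid x_I(\omega)>j\}$. For $\omega\notin A_I$ the set $G_\omega\cap I$ is empty. Together with $\|x_I\|_1\le1$, this gives

$$y_J=0\ \text{ outside }A_I\quad\forall J\subset I,\qquad\mu(A_I)\le1/j. \tag{12}$$

5) Let $K_I$ be the smallest closed solid convex set containing all $y_J$ with $J\subset I$, and put $K=K_\Delta$. The set $K$ is bounded and symmetric, and it satisfies (10) by step 1). For every $j$,

$$K=\operatorname{co}\bigcup\{K_I\mid I\text{ has level }n_j\}. \tag{13}$$

Indeed, the right side lies in $K$. It is solid and convex, it is closed by step 1), and by the tree identities it contains every $y_J$.

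Suppose that $e\in\operatorname{Ext}K$. By (13), for every $j$ the point $e$ belongs to some $K_I$ with $I$ of level $n_j$. By (12) its support has measure at most $1/j$. Hence $e=0$. But $0$ is the midpoint of the distinct points $\pm y_\Delta\in K$. So $K$ has no extreme points. □

THEOREM 4. *Let $X$ contain an isomorphic copy of a Banach lattice without RNP (for instance, of $c_0$ or $L_1[0,1]$). Then $X$ has an equivalent norm whose closed unit ball has no extreme points.*

*Proof.* 1) Suppose first that there is an isomorphism $T_0$ of a subspace $Y\subset X$ onto $c_0$. In this case a standard construction applies. Extend $T_0$ coordinatewise to a bounded operator $T:X\to\ell_\infty$, and put

$$\rho(x)=\max\{\|Tx\|_\infty,\ 2\limsup_n|(Tx)_n|,\ \operatorname{dist}(x,Y)\}.$$

This is an equivalent norm, because for all $y\in Y$

$$\|x\|\le\|x-y\|+\|T_0^{-1}\|\,(\|Tx\|_\infty+\|T\|\,\|x-y\|).$$

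If $\rho(x)\le1$, then $|(Tx)_n|\le3/4$ for some $n$. With $e_n$ the $n$-th unit vector of $c_0$, we have $\rho(x\pm\frac14T_0^{-1}e_n)\le1$. So $x$ is not extreme.

2) Otherwise the lattice contains no copy of $c_0$. A space without RNP has a separable subspace without RNP [12], and the closed sublattice $E$ generated by this subspace is separable. Apply Lemma 4 to $E$. Then apply Lemma 3 to the copy $Y$ of $E$ in $X$, equipped with the norm of $E$.

The resulting set $B+K$ is closed, bounded, convex and symmetric, and it contains $B$. It is therefore the unit ball of an equivalent norm. Given a point $b+k$ of it, write $k=(k_1+k_2)/2$ with distinct $k_1,k_2\in K$. Then $b+k$ is the midpoint of $b+k_1$ and $b+k_2$. □

COROLLARY 2. *Let $X$ be a Banach lattice or a Lipschitz-free space. The following are equivalent:*

i) *$X$ has RNP;*

ii) *Condition (2) characterizes global optimality for all admissible triples;*

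iii) *Condition (2) characterizes global optimality whenever $f$ is an equivalent norm and $0\ne z\in D$.*

*Proof.* Theorem 1 gives i) ⇒ ii), and ii) ⇒ iii) is clear. Suppose that $X$ lacks RNP. A Lipschitz-free space without RNP contains an isomorphic copy of $L_1[0,1]$ [19], so Theorem 4 applies in both cases. For the norm it provides, (2) is void, while $z$ is not optimal on $D=\{z,2z\}$. □

*Remarks.* 1) These converses concern classes of functions. An individual function may be covered by (2) in a space without KMP. For the maximum norm on $C[0,1]$ and $z\ne0$, the set $S$ has just two extreme points, the constants $\pm f(z)$. The subgradients there include the Dirac measures and their negatives, respectively, so (2) is equivalent to $D\subset S$.

2) We do not know whether every Banach space without KMP carries a *continuous* admissible function for which (2) is insufficient. Theorem 4 proves this only for the spaces described in it.

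## 5. Conclusion

For the maximization of an l.s.c. convex function over a subset of its domain, under the Slater condition, we have shown that:

- the extreme-point condition of [1] characterizes global solutions if the level set is weakly compact, or if it lies in a Banach space and has KMP and a bounded slice;
- with RNP in place of KMP, only strongly exposed points and their exposing subgradients are needed;
- for a closed convex feasible set, under the hypotheses of Theorem 2, the extreme points of its intersection with the level set suffice;
- over all bounded level sets, the extreme-point and strongly exposed conditions are valid exactly in the Banach spaces with KMP and RNP, respectively;
- in Banach lattices and Lipschitz-free spaces without RNP, the extreme-point condition already fails for an equivalent norm.
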